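\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bfseries Theorem}[section]
\newtheorem{lemma}{\bfseries Lemma}[section]
\newtheorem{assumption}{\bfseries Assumption}[section]
\newtheorem{definition}{\bfseries Definition}[section]
\newtheorem{proposition}{\bfseries Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{\LARGE \bf
A Short Proof of Finite-Time Error Bounds for Soft Q-Learning:
Exponential Moment Approach
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Soft Q-learning replaces the maximum in the Q-learning update by the log-sum-exp or the Boltzmann operator. Jeong and Lee bounded its expected finite-time error by enclosing the iterates between two comparison systems. This paper proves their bounds for both operators, under the same assumptions, by one induction on one deterministic number: the largest exponential moment of a coordinate of the error. The proof needs no auxiliary process, no martingale argument, no smoothness estimate for a Lyapunov function, and no preliminary bound on the iterates. It also gives a smaller bound, whose constant terms do not depend on the sampling distribution and grow only logarithmically with the number of state-action pairs.
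\end{abstract}

\section{INTRODUCTION}
Q-learning~\cite{watkins} estimates the optimal Q-function $Q^*$ of a Markov decision process from sampled transitions. Its soft variants use the log-sum-exp (LSE) operator~\cite{haarnoja} or the Boltzmann operator~\cite{asadi,pan} in place of the maximum. For constant step sizes and independent samples, Jeong and Lee~\cite[Theorems 4.2 and 5.2]{jeong} bounded the error $\E[\|Q_k-Q^*\|_\infty]$ of both variants at every iteration $k$. The obstacle to such a bound is that the update contracts in the infinity norm, whereas the noise averages out only in a fixed coordinate. The coordinate that attains the norm is random and depends on the noise.

We avoid this obstacle by taking the maximum over coordinates \textit{outside} the expectation. For exponential moments, this exchange costs a factor $2|\mathcal{S}\times\mathcal{A}|$. The infinity norm enters an update with weight $\alpha\gamma$, the step size times the discount factor, so only the $\alpha\gamma$th power of that factor is paid per update. The contraction absorbs a loss of this size, and the analysis closes in one scalar recursion.

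\vspace{0.3cm}
\paragraph*{Related works}
The proof in~\cite{jeong} follows the switching system method of~\cite{leehuhe,leefinal}, which has since been developed further for standard Q-learning in~\cite{leedirect,leesign}. For each operator, it treats five recursions: a bound on the iterates, a lower comparison, an upper comparison, the second moment of the lower system, and the gap between the two systems.

The simplest alternative known to us is noise averaging, in which a linearly filtered copy of the noise is subtracted from the iterate. Forms of it appear in~\cite{tsitsiklis,wainwright,bravo}, and Chandak~\cite{chandak} recently gave an elementary treatment for general contractions. Although the Boltzmann operator is not a non-expansion~\cite{asadi}, that method can be adapted to the present problem. It then involves a martingale decomposition and three recursions: one for the size of the iterates, on which the noise depends, one for the filtered noise, and one for the remainder. A different approach constructs a smooth substitute for the norm and establishes its drift and smoothness properties. Examples are the Moreau envelope in~\cite{chen2020} and the LSE of the signed error coordinates, used for quantile temporal-difference learning in~\cite{cheng}.

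Several of our ingredients come from earlier work. Recursions for exponential moments are classical~\cite{hajek}, and~\cite{chen2023} applies them to the Moreau envelope. That paper and~\cite{cheng} are the closest to ours in technique. Bounding an expected maximum by a sum of exponential moments is standard~\cite[Section 2.5]{boucheron}. Evaluating the noise at $Q^*$ instead of at the current iterate follows the synchronous analysis of Wainwright~\cite{wainwright}, and the entropy identity that relates the two operators is used in~\cite{pan}. For standard Q-learning, logarithmic dependence on the number of state-action pairs is already known~\cite{wainwright,li}.

\vspace{0.3cm}
\paragraph*{Contribution}
Our contribution is the observation that the largest coordinatewise exponential moment, raised to the power $\alpha(1-\gamma)$, obeys an affine recursive inequality with exactly the decay rate of~\cite{jeong}. This is Lemma~\ref{lem:main}, which contains the only induction in the paper. It works directly on the update rule and treats both operators at once. We recover both theorems of~\cite{jeong} with their stated constants, for every $\alpha\in(0,1)$, $\beta>0$, and $k\ge0$. The only facts taken without proof are the Bellman equation and textbook inequalities.

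\section{PRELIMINARIES}

\subsection{Markov Decision Problem}
Let $\mathcal{S}$ and $\mathcal{A}$ be finite sets of states and actions, $P(s'|s,a)$ the transition probability, $r(s,a,s')$ the reward, and $\gamma\in[0,1)$ the discount factor. The value $Q^*(s,a)$ is the largest expected discounted sum of rewards attainable from the pair $(s,a)$. With $V^*(s):=\max_{a}Q^*(s,a)$, it satisfies the Bellman equation~\cite{puterman}
\begin{equation}\label{eq:bellman}
Q^*(s,a)=\sum_{s'\in\mathcal{S}}P(s'|s,a)\{r(s,a,s')+\gamma V^*(s')\}.
\end{equation}

\subsection{Soft Q-learning}
Given a sample $(s_k,a_k,s_k')$ with reward $r_k:=r(s_k,a_k,s_k')$, the algorithm sets
\begin{equation}\label{eq:update}
\begin{aligned}
Q_{k+1}(s_k,a_k)={}&(1-\alpha)Q_k(s_k,a_k)\\
&+\alpha\{r_k+\gamma h(Q_k(s_k',\cdot))\}
\end{aligned}
\end{equation}
and leaves the other entries unchanged. For a parameter $\beta>0$, the two choices of $h:\mathbb{R}^{|\mathcal{A}|}\to\mathbb{R}$ are
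\begin{align*}
h_{LSE}^\beta(v)&:=\frac1\beta\ln\sum_{a\in\mathcal{A}}e^{\beta v(a)},\\
h_{Boltz}^\beta(v)&:=\frac{\sum_{a\in\mathcal{A}}v(a)e^{\beta v(a)}}{\sum_{a\in\mathcal{A}}e^{\beta v(a)}}.
\end{align*}
The corresponding iterates are denoted by $Q_k^{LSE}$ and $Q_k^{Boltz}$. We need one known property of these operators, whose short proof is recalled in the Appendix.

\vspace{0.3cm}
\begin{proposition}\label{prop:h}
With $\varepsilon=\ln(|\mathcal{A}|)/\beta$, both operators satisfy
\begin{equation}\label{eq:h}
\Big|h(v)-\max_{a\in\mathcal{A}}v(a)\Big|\le\varepsilon
\quad\text{for all }v\in\mathbb{R}^{|\mathcal{A}|}.
\end{equation}
\end{proposition}

\subsection{Assumptions and Definitions}
The setting is the independent sampling model under which the theorems of~\cite{jeong} are established.

\vspace{0.3cm}
\begin{assumption}\label{as}
The following conditions are in force in all statements below.
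\begin{enumerate}
\item The samples $(s_k,a_k,s_k')$, $k\ge0$, are independent, with $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot|s_k,a_k)$.
\item The distribution $d$ is positive on $\mathcal{S}\times\mathcal{A}$.
\item $\alpha\in(0,1)$, $|r(s,a,s')|\le1$, and $\|Q_0\|_\infty\le1$.
\end{enumerate}
\end{assumption}
\vspace{0.3cm}

We take $Q_0$ to be deterministic. A random $Q_0$ independent of the samples is covered by conditioning on it.

\vspace{0.3cm}
\begin{definition}
Let $d_{min}$ and $d_{max}$ be the smallest and largest values of $d$, and put
\begin{align*}
n&:=|\mathcal{S}\times\mathcal{A}|, & \Delta_k&:=Q_k-Q^*,\\
\kappa&:=\alpha(1-\gamma)\in(0,1), & \rho&:=1-\kappa d_{min}.
\end{align*}
\end{definition}
\vspace{0.3cm}

Summing the discounted rewards gives
\begin{equation}\label{eq:size}
\|Q^*\|_\infty\le\frac1{1-\gamma},\quad\text{and so}\quad
\|\Delta_0\|_\infty\le\frac2{1-\gamma}.
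\end{equation}

\subsection{Elementary Inequalities}
Since $e^u\le1+u+u^2$ on $[-1,1]$, we have
\begin{equation}\label{eq:exp}
e^u\le1+u+\alpha\quad\text{for }|u|\le\sqrt\alpha.
\end{equation}
We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\E[U^pW^q]\le(\E[U])^p(\E[W])^q,
\end{equation}
where $U,W$ are positive random variables, $p,q\ge0$, and $p+q\le1$. We also use Bernoulli's inequality
\begin{equation}\label{eq:bernoulli}
(1+t)^\kappa\le1+\kappa t\quad\text{for }t\ge-1.
\end{equation}

\section{EXPONENTIAL MOMENTS FOR SOFT Q-LEARNING}
In this section, $h$ is any function that satisfies~\eqref{eq:h} for some $\varepsilon\ge0$.

\subsection{Error Representation}
Subtracting $Q^*(s_k,a_k)$ from~\eqref{eq:update} gives
\begin{equation}\label{eq:error}
\Delta_{k+1}(s_k,a_k)=(1-\alpha)\Delta_k(s_k,a_k)+\alpha\gamma g_k+\alpha\xi_k,
\end{equation}
where
\begin{align*}
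g_k&:=h(Q_k(s_k',\cdot))-V^*(s_k'),\\
\xi_k&:=r_k+\gamma V^*(s_k')-Q^*(s_k,a_k).
\end{align*}
By~\eqref{eq:h}, and because the maximum is $1$-Lipschitz in the infinity norm,
\begin{equation}\label{eq:g}
|g_k|\le\|\Delta_k\|_\infty+\varepsilon.
\end{equation}
The noise $\xi_k$ is a function of the $k$th sample alone, which is why no bound on $Q_k$ will be needed. We have $\E[\xi_k\,|\,s_k,a_k]=0$ by~\eqref{eq:bellman} and $|\xi_k|\le2/(1-\gamma)$ by~\eqref{eq:size}. Choose the scale
\[
\lambda:=\frac{1-\gamma}{2\sqrt\alpha},
\]
so that $|\alpha\lambda\xi_k|\le\sqrt\alpha$. Then~\eqref{eq:exp} yields
\begin{equation}\label{eq:noise}
\E\big[e^{\pm\alpha\lambda\xi_k}\,\big|\,s_k,a_k\big]\le1+\alpha\le e^\alpha.
\end{equation}

\subsection{Recursion for the Largest Exponential Moment}
The quantity that we follow is the positive number
\[
F_k:=\max_{(s,a)\in\mathcal{S}\times\mathcal{A},\ \sigma=\pm1}
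\E\big[e^{\sigma\lambda\Delta_k(s,a)}\big].
\]
It is finite because $Q_k$ takes finitely many values. A maximum of $2n$ positive terms is at most their sum, so
\begin{equation}\label{eq:max}
\E\big[e^{\lambda\|\Delta_k\|_\infty}\big]\le2nF_k.
\end{equation}

\vspace{0.3cm}
\begin{lemma}\label{lem:main}
Let $C:=e^{\alpha+\alpha\gamma\lambda\varepsilon}(2n)^{\alpha\gamma}$ and $y:=\kappa\lambda\|\Delta_0\|_\infty$. Then, for every $k\ge0$,
\[
F_k^\kappa\le C+\rho^ky.
\]
\end{lemma}
\vspace{0.3cm}

\begin{proof}
By~\eqref{eq:size}, $0\le y\le\sqrt\alpha$. Hence~\eqref{eq:exp} gives $F_0^\kappa=e^y\le1+\alpha+y\le C+y$, which is the case $k=0$.

Suppose that the claim holds for $k$. Fix a pair $(s,a)$ and a sign $\sigma$, and write $X_j:=\sigma\lambda\Delta_j(s,a)$ and $\mu:=d(s,a)$. The event $I:=\{(s_k,a_k)=(s,a)\}$ has probability $\mu$. Outside $I$, we have $X_{k+1}=X_k$. On $I$, \eqref{eq:error} and~\eqref{eq:g} give
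\[
X_{k+1}\le(1-\alpha)X_k+\alpha\gamma\lambda(\|\Delta_k\|_\infty+\varepsilon)+\sigma\alpha\lambda\xi_k.
\]
The $k$th sample is independent of $\Delta_k$. Applying~\eqref{eq:noise}, and then~\eqref{eq:holder} with~\eqref{eq:max}, we obtain
\begin{align*}
\E[e^{X_{k+1}}\,|\,I]
&\le e^{\alpha+\alpha\gamma\lambda\varepsilon}\,
\E\big[(e^{X_k})^{1-\alpha}(e^{\lambda\|\Delta_k\|_\infty})^{\alpha\gamma}\big]\\
&\le e^{\alpha+\alpha\gamma\lambda\varepsilon}F_k^{1-\alpha}(2nF_k)^{\alpha\gamma}\\
&=CF_k^{1-\kappa}.
\end{align*}
By the same independence, the complement of $I$ contributes at most $(1-\mu)F_k$ to $\E[e^{X_{k+1}}]$. Therefore,
\[
\E[e^{X_{k+1}}]\le F_k\{1+\mu(CF_k^{-\kappa}-1)\}.
\]
Raise both sides to the power $\kappa$. By~\eqref{eq:bernoulli} and the induction hypothesis,
\begin{align*}
\big(\E[e^{X_{k+1}}]\big)^\kappa
&\le(1-\kappa\mu)F_k^\kappa+\kappa\mu C\\
&\le C+(1-\kappa\mu)\rho^ky\\
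&\le C+\rho^{k+1}y.
\end{align*}
Maximizing over $(s,a)$ and $\sigma$ proves the claim for $k+1$.
\end{proof}

\subsection{Finite-Time Error Bound}
It remains to take logarithms.

\vspace{0.3cm}
\begin{theorem}\label{thm:main}
If $h$ satisfies~\eqref{eq:h}, then for every $k\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
\E[\|Q_k-Q^*\|_\infty]\le{}&\rho^k\|Q_0-Q^*\|_\infty+\frac{\gamma\varepsilon}{1-\gamma}\\
&+\frac{2\sqrt\alpha\,(1+\ln(2n))}{(1-\gamma)^2}.
\end{aligned}
\end{equation}
\end{theorem}
\vspace{0.3cm}

\begin{proof}
Since $C\ge1$, Lemma~\ref{lem:main} implies $\kappa\ln F_k\le\ln C+\rho^ky$. By Jensen's inequality and~\eqref{eq:max},
\begin{align*}
\lambda\E[\|\Delta_k\|_\infty]
&\le\ln(2n)+\ln F_k\\
&\le\ln(2n)+\frac{1+\gamma\lambda\varepsilon+\gamma\ln(2n)}{1-\gamma}+\frac{\rho^ky}{\kappa}\\
&=\frac{1+\ln(2n)+\gamma\lambda\varepsilon}{1-\gamma}+\rho^k\lambda\|\Delta_0\|_\infty.
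\end{align*}
Division by $\lambda$ gives~\eqref{eq:main}.
\end{proof}
\vspace{0.3cm}

The three terms of~\eqref{eq:main} account separately for the initial error, the replacement of the maximum by $h$, and the sampling noise. The distribution $d$ affects only the first, and the operator $h$ affects only the second.

For comparison with~\cite{jeong}, a cruder form is enough. From $\ln n\le2(\sqrt n-1)$ we get $1+\ln(2n)\le2\sqrt n$. Together with~\eqref{eq:size} and Proposition~\ref{prop:h}, this shows that both soft Q-learning algorithms satisfy
\begin{equation}\label{eq:crude}
\E[\|\Delta_k\|_\infty]\le
\frac{2\rho^k}{1-\gamma}+\frac{\ln(|\mathcal{A}|)}{\beta(1-\gamma)}+\frac{4\sqrt{\alpha n}}{(1-\gamma)^2}.
\end{equation}

\section{FINITE-TIME ANALYSIS OF LSE SOFT Q-LEARNING}
The first main theorem of Jeong and Lee now follows by inspection.

\vspace{0.3cm}
\begin{theorem}[{\cite[Theorem 4.2]{jeong}}]\label{thm:lse}
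For every $k\ge0$,
\begin{equation}\label{eq:lse}
\begin{aligned}
&\E\big[\|Q_k^{LSE}-Q^*\|_\infty\big]\\
&\le\frac{3\sqrt6\,\alpha^{\frac12}d_{max}(\ln(|\mathcal{A}|)+\beta)\,n}
{\beta d_{min}^{\frac32}(1-\gamma)^{\frac52}}\\
&\quad+\frac{4\alpha\gamma d_{max}n^{\frac32}}{1-\gamma}k\rho^{k-1}\\
&\quad+\frac{\ln(|\mathcal{A}|)}{\beta d_{min}(1-\gamma)}
+\frac{2n^{\frac32}}{1-\gamma}\rho^k.
\end{aligned}
\end{equation}
\end{theorem}
\vspace{0.3cm}

\begin{proof}
Each of the numbers
\begin{equation}\label{eq:factors}
n,\quad\frac1{d_{min}},\quad\frac{d_{max}}{d_{min}},\quad\frac1{1-\gamma},\quad
\frac{\ln(|\mathcal{A}|)+\beta}{\beta}
\end{equation}
is at least $1$, and $4\le3\sqrt6$. Hence the three terms of~\eqref{eq:crude} are at most the fourth, third, and first terms of~\eqref{eq:lse}, respectively. The remaining term of~\eqref{eq:lse} is non-negative.
\end{proof}
\vspace{0.3cm}

For this operator, the term $\gamma\varepsilon/(1-\gamma)$ in~\eqref{eq:main} cannot be reduced. Let all rewards be zero, so that $Q^*=0$, and take $\beta$ large enough that $c:=\gamma\varepsilon/(1-\gamma)\le1$, where $\varepsilon=\ln(|\mathcal{A}|)/\beta$. If every entry of $Q_0$ equals $c$, then the expression in braces in~\eqref{eq:update} equals $\gamma(c+\varepsilon)=c$. The error is therefore exactly $c$ for all $k$ and $\alpha$.

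\section{FINITE-TIME ANALYSIS OF BOLTZMANN SOFT Q-LEARNING}
The second main theorem follows from the same inequality.

\vspace{0.3cm}
\begin{theorem}[{\cite[Theorem 5.2]{jeong}}]\label{thm:boltz}
For every $k\ge0$,
\begin{equation}\label{eq:boltz}
\begin{aligned}
&\E\big[\|Q_k^{Boltz}-Q^*\|_\infty\big]\\
&\le\frac{4\alpha\gamma d_{max}n}{1-\gamma}k\rho^{k-1}\\
&\quad+\frac{3\sqrt6\,\alpha^{\frac12}d_{max}(\ln(|\mathcal{A}|)+\beta)\,n^{\frac12}}
{\beta d_{min}^{\frac32}(1-\gamma)^{\frac52}}\\
&\quad+\frac{4d_{max}\ln(|\mathcal{A}|)\,n^{\frac12}}{\beta d_{min}^2(1-\gamma)^2}
+\frac{2n}{1-\gamma}\rho^k.
\end{aligned}
\end{equation}
\end{theorem}
\vspace{0.3cm}

\begin{proof}
Since the numbers in~\eqref{eq:factors} are at least $1$ and $4\le3\sqrt6$, the three terms of~\eqref{eq:crude} are at most the fourth, third, and second terms of~\eqref{eq:boltz}, respectively. The first term of~\eqref{eq:boltz} is non-negative.
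\end{proof}
\vspace{0.3cm}

The Boltzmann update may have several fixed points~\cite{asadi}. This causes no difficulty, because $h$ enters the proof only through~\eqref{eq:g}. The proofs also show that the terms containing $k\rho^{k-1}$ can be deleted from both~\eqref{eq:lse} and~\eqref{eq:boltz}.

\section{CONCLUSION}
The finite-time error bounds of Jeong and Lee for LSE and Boltzmann soft Q-learning follow from one scalar recursion for the largest coordinatewise exponential moment of the error. The argument covers every operator within a bounded distance of the maximum, including the maximum itself, and it removes $d_{min}$, $d_{max}$, and all powers of $|\mathcal{S}\times\mathcal{A}|$ from the constant error terms. Like the original proof, it relies on independent samples. Whether an equally short argument exists for samples taken along a single trajectory is left for future work.

\section*{APPENDIX}

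\subsection{Proof of Proposition~\ref{prop:h}}
\begin{proof}
A weighted average is at most the maximum, and a sum of positive terms is at least its largest term. Thus
\[
h_{Boltz}^\beta(v)\le\max_{a\in\mathcal{A}}v(a)\le h_{LSE}^\beta(v),
\]
and it suffices to bound the difference of the two outer terms. The Boltzmann weights are $\pi(a):=\exp(\beta v(a)-\beta h_{LSE}^\beta(v))$. They sum to $1$, so the concavity of the logarithm gives
\begin{align*}
\beta\big(h_{LSE}^\beta(v)-h_{Boltz}^\beta(v)\big)
&=\sum_{a\in\mathcal{A}}\pi(a)\ln\frac1{\pi(a)}\\
&\le\ln(|\mathcal{A}|).
\end{align*}
\end{proof}

\end{document}
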